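# Rediscovering Process Trees without Silent or Duplicate Activities from Linearly Many Traces

Claude

*Autonomous unpublished manuscript*

**Abstract** A discovery technique can guarantee to recover a process only if the event log is complete in some sense. For process trees, the usual requirement is directly-follows completeness, which may take $n^2/2$ traces for $n$ activities. We introduce span-completeness, a notion based on linear relations between activity counts. We give a polynomial-time algorithm that rediscovers every process tree without silent or duplicate activities from any noise-free span-complete log. Every such tree has a span-complete log with at most $n$ traces and $3n^2$ events. Among completeness notions that are preserved by adding traces, the first bound is optimal in the worst case, and the second is optimal up to a constant factor. If loop bodies moreover have disjoint start and end activities, a variant of the algorithm succeeds under a notion that is strictly weaker than directly-follows completeness and can be met with $3n$ traces. Finally, we refute the conjecture of Leemans, Fahland and van der Aalst that directly-follows completeness suffices for their algorithm IMin.

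**Keywords:** process discovery, process trees, rediscoverability, incomplete event logs, Parikh vectors

## 1 Introduction

Information systems record the steps of the processes they support, and *process discovery* turns these records into process models. A log usually shows a small part of what a process can do. It therefore matters how much of the behaviour must be seen before an algorithm is certain to *rediscover* the process, that is, to return a model with the same language.

Leemans, Fahland and van der Aalst [1] studied this question for a class $C_R$ of process trees. These trees have no silent or duplicate activities, and their loop bodies have disjoint start and end activities. Their main theorem [1, Theorem 7 and Corollary 12] states that the algorithm IMin rediscovers a tree of $C_R$ with $n$ activities from every noise-free log that is directly-follows complete and contains each activity at least $k$ times, where $k$ of about $n^2/2$ suffices. They conjectured that the frequency condition can be dropped, and asked whether less than directly-follows completeness can be enough.

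In this paper, we answer both questions and strengthen the guarantee, using a new algorithm. All logs are assumed to be free of noise.

1. The polynomial-time algorithm IMsp rediscovers every tree without silent or duplicate activities from every *span-complete* log (Theorem 8). It needs neither the restriction on loops nor a frequency condition.
2. Every such tree has a span-complete log with at most $n$ traces and $3n^2$ events (Theorem 11). Under any completeness notion that is preserved by adding traces, some trees of $C_R$ require $n$ traces and some require $\Omega(n^2)$ events (Theorem 12).
3. Neither of span-completeness and directly-follows completeness implies the other. On $C_R$, however, a polynomial-time variant IMsp⁺ succeeds under a notion strictly weaker than directly-follows completeness, and $3n$ suitable traces always satisfy this notion (Theorem 14). Thus IMsp⁺ has the guarantee of [1, Theorem 7] under a strictly weaker hypothesis.
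4. The conjecture is false. For IMin, the frequency threshold has to be $\Omega(n^2)$ in the worst case (Theorem 17).

The main idea is to find the blocks of a model from how often activities occur in each trace. The order of events is consulted only afterwards, to arrange these blocks.

Section 2 discusses related work and Section 3 fixes notation. Section 4 relates activity counts to block structure. Section 5 presents the algorithm, Section 6 proves the four results, and Section 7 concludes.

## 2 Related Work

The closest results are those for IMin [1] and for the Inductive Miner (IM) [2]. IM rediscovers $C_R$ in polynomial time from directly-follows complete logs, without a frequency condition. We take from [2] the recursive scheme, the normal form, the ways of splitting a log, and the idea of the loop cut. The experiments in [1] show that smaller logs often suffice, but its theorem does not cover them.

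Leemans and Fahland [3] reach larger classes, including some trees with silent activities, by supplementing the directly-follows graph with further abstractions, such as minimum self-distance. Their guarantees assume that the log exhibits these abstractions in full. Lekić and Milićev [4] adapt the α-algorithm to causally complete logs, which may be directly-follows incomplete, for the subclass of parallel processes. We know of no earlier guarantee for all of $C_R$ under a weaker notion than directly-follows completeness.

Activity counts have been used in discovery before. Carmona and Cortadella [5] derive Petri nets from numerical invariants of Parikh vectors, and log skeletons [6] record which activities always occur equally often. Asking a set of executions to span all executions is McCabe's basis-path idea from software testing [7]. Lemma 5 is a version, for process trees, of the decomposition of series-parallel matroids [8]. The treatment of series-parallel orders is standard [9].

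In grammatical inference, our complete logs would be called characteristic samples [10]. Our lower bounds use Angluin's tell-tale argument [11].

## 3 Traces, Event Logs, Process Trees and Completeness

**Traces, Event Logs.** A *trace* is a finite sequence of activities, and its positions are *events*. A *log* $L$ is a finite multiset of traces, with alphabet $\Sigma(L)$. A *factor* of a trace is a contiguous subsequence. For a set $A$ of activities, a *run over $A$* is a maximal non-empty factor consisting of activities of $A$. The *projection on $A$* deletes all other activities.

**Process Trees.** A *process tree* is an activity $a$, the silent activity $\tau$, or an expression $\oplus(M_1,\dots,M_k)$ with $k\ge2$ and $\oplus\in\{\times,\to,\wedge,\circlearrowleft\}$. The languages of the leaves are $\mathcal L(a)=\{\langle a\rangle\}$ and $\mathcal L(\tau)=\{\langle\rangle\}$. The operators $\times$, $\to$ and $\wedge$ denote union, concatenation and shuffle. A loop has *body* $M_1$, *redo children* $M_2,\dots,M_k$, and language

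$$\mathcal L(M_1)\,\big((\mathcal L(M_2)\cup\dots\cup\mathcal L(M_k))\,\mathcal L(M_1)\big)^*.$$

We write $\Sigma(M)$ for the alphabet of $M$. We call $L$ a *log of $M$* if all its traces belong to $\mathcal L(M)$. For a log or tree $X$, the sets $Start(X)$ and $End(X)$ contain the activities that begin and end its traces.

**Definition 1 (Classes $C$ and $C_R$).** *The class $C$ consists of the trees that contain no $\tau$ and in which no activity labels two leaves. The class $C_R$ consists of the trees of $C$ in which every loop body $B$ satisfies $Start(B)\cap End(B)=\emptyset$.*

A tree is in *normal form* if no $\times$-, $\to$- or $\wedge$-node has a child with the same operator, no loop body has root $\circlearrowleft$, and no redo child has root $\times$. Merging such nested nodes preserves the language [1, Definition 5] and both classes. We therefore assume that trees of $C$ are in normal form. Two disjoint subtrees, in particular two activities, are *concurrent* if their lowest common ancestor is a $\wedge$-node.

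**Directly-Follows Relation.** We write $a\mapsto_X b$ if $\langle a,b\rangle$ is a factor of a trace of $X$. For $\oplus(M_1,\dots,M_k)\in C$, the $\mapsto$-pairs between different children are

$$\begin{array}{ll}
\text{none} & \text{for }\times,\\
End(M_i)\times Start(M_{i+1}),\ i<k, & \text{for }\to,\\
End(M_1)\times Start(M_i)\text{ and }End(M_i)\times Start(M_1),\ i\ge2, & \text{for }\circlearrowleft.
\end{array}\tag{1}$$

**Lemma 2.** *Let $M\in C$ and let $X$ be a subtree of $M$.*

*(a) All traces of $M$ are non-empty. For each $t\in\mathcal L(X)$, there is a trace $utw\in\mathcal L(M)$ in which $u$ and $w$ contain no activity of $X$.*

*(b) A factor of a trace of $M$ that uses only activities of $X$ is a factor of a trace of $X$. Hence $\mapsto_X$ is the restriction of $\mapsto_M$, and $a\mapsto_M a$ never holds.*

*(c) If $M$ has no $\wedge$-node, then $\mathcal L(M)$ consists of all sequences $\langle a_1,\dots,a_r\rangle$ with $a_1\in Start(M)$, $a_r\in End(M)$ and $a_i\mapsto_M a_{i+1}$ for all $i<r$.*

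*Proof.* Part (a) follows by induction from the semantics. For (b), it suffices to treat a child $X$ of the root. The cases $\times$ and $\to$ are clear, and for $\wedge$ we project on $\Sigma(X)$. In a loop, successive executions of $X$ are separated by a non-empty trace of another child.

For (c), every trace has the stated form. Conversely, cut such a sequence into its runs over the alphabets of the children. By (1), each run begins with a start activity of its child and finishes with an end activity of that child. By (b) and induction, it is a trace of the child. By (1) again, the runs appear in an order that the root operator allows. □

**Completeness.** A *completeness notion* specifies, for each tree $M$, which logs of $M$ are complete for $M$. It is *monotone* if a complete log stays complete when traces of $M$ are added. A log $L$ of $M$ is *directly-follows complete* if $L$ and $M$ have the same alphabet, the same relation $\mapsto$, and the same start and end activities. This notion is monotone.

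## 4 Counting Relations

The directly-follows relation has two weaknesses. First, it is expensive to observe: for $\wedge(\times(a_1,\dots,a_m),\times(b_1,\dots,b_m))$, a complete log needs all $2m^2=n^2/2$ traces. Second, it does not determine the trees of $C$: the trees $\wedge(\circlearrowleft(a,b),\circlearrowleft(c,d))$ and $\wedge(\circlearrowleft(a,d),\circlearrowleft(c,b))$ agree on $\mapsto$, $Start$ and $End$. Counting separates them, since only in the first does $a$ always occur once more than $b$.

In this section, we first group the nodes of a tree into blocks. Second, we show that linear relations between counts reveal these blocks.

### 4.1 Blocks

We call $\to$ and $\wedge$ *conjunctive*, and $\times$ and $\circlearrowleft$ *disjunctive*. A tree other than a leaf has the kind of its root.

**Definition 3 (Parts, frames and blocks).** *Let $M\in C$ not be a leaf. The* parts *$P_1,\dots,P_k$ of $M$ are its maximal subtrees that are leaves or are of the other kind than $M$. Replacing each $P_i$ by the letter $i$ gives the* frame *of $M$. The* blocks *of $M$ are $M$ itself and the blocks of its parts. A leaf has no blocks.*

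Note that $k\ge2$. A log $L$ of $M$ gives a *sublog* $L_i$ for each part, as follows.

- **$M$ is conjunctive.** Put $i\prec j$ if the lowest common ancestor of $i$ and $j$ in the frame is a $\to$-node and $i$ lies in the earlier child. The traces of $M$ are the interleavings of one trace of each part in which all events of $P_i$ precede all events of $P_j$ whenever $i\prec j$. The sublog $L_i$ consists of the projections of the traces on $\Sigma(P_i)$.
- **$M$ is disjunctive.** By induction and (1), the frame $F$ has $Start(F)=End(F)$, and $\mapsto_F$ is symmetric. Let $S=Start(F)$, and let $H$ be the undirected graph of $\mapsto_F$. By Lemma 2(c), $\mathcal L(F)$ is the set of walks in $H$ from $S$ to $S$. A trace of $M$ arises from such a walk, its *outline*, by replacing each occurrence of a letter $i$ by a trace of $P_i$. Consecutive letters differ, so these traces are exactly the runs over $\Sigma(P_i)$. The sublog $L_i$ consists of these runs.

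In both cases, $L_i$ is a log of $P_i$. Repeating the construction gives a log $L_B$ for each block $B$, with $L_M=L$.

### 4.2 Count Spaces

The *Parikh vector* $\chi(t)$ lists how often each activity occurs in $t$. For a non-empty log or set of traces $L$, define the rational vector spaces

$$V(L)=\operatorname{span}\{\chi(t)\mid t\in L\},\qquad D(L)=\operatorname{span}\{\chi(t)-\chi(t')\mid t,t'\in L\}.$$

Then $V(L)=D(L)+\mathbb Q\chi(t)$ for every $t\in L$. We write $V(M)$ and $D(M)$ for the spaces of $\mathcal L(M)$. Vectors over a smaller alphabet are padded with zeros.

For $M\in C$, we define a linear form $f_M$. For a leaf $a$, it is the coordinate of $a$. For $M=\oplus(M_1,\dots,M_k)$, it is

$$f_M=\begin{cases}f_{M_1}&\text{if }\oplus\in\{\to,\wedge\},\\ f_{M_1}+f_{M_2}+\dots+f_{M_k}&\text{if }\oplus=\times,\\ f_{M_1}-f_{M_2}-\dots-f_{M_k}&\text{if }\oplus={\circlearrowleft}.\end{cases}$$

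By induction, $f_M(\chi(t))=1$ for all $t\in\mathcal L(M)$. Hence $f_M$ maps a linear combination of such vectors to the sum of its coefficients. For every non-empty log or set $L$ of traces of $M$, it follows that

$$D(L)=V(L)\cap\ker f_M.\tag{2}$$

**Lemma 4.** *Let $M\in C$ have parts $P_1,\dots,P_k$, and write $f_i=f_{P_i}$.*

*(a) If $M$ is conjunctive, then $D(M)$ is the direct sum of the $D(P_i)$, and*

$$V(M)=\{v_1+\dots+v_k\mid v_i\in V(P_i),\ f_1(v_1)=\dots=f_k(v_k)\}.$$

*(b) If $M$ is disjunctive, then $V(M)$ is the direct sum of the $V(P_i)$, and $f_M=\sum_i\varepsilon_if_i$ with all $\varepsilon_i\in\{1,-1\}$.*

*Proof.* (a) The Parikh vectors of $M$ are the sums $\chi(t_1)+\dots+\chi(t_k)$ with arbitrary $t_i\in\mathcal L(P_i)$. Varying one $t_i$ at a time gives the claim on $D(M)$. All these sums lie in the displayed space. Conversely, let $v$ lie in that space, with common value $c$, and let $t\in\mathcal L(M)$. By (2) for each part, $v-c\chi(t)\in D(M)$, so $v\in V(M)$.

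(b) At a disjunctive node, $V$ is contained in the sum of the spaces of the children. For $\times$, equality is clear. A loop has the traces $t$ and $tt't$ for every body trace $t$ and redo trace $t'$, so equality holds there too. Induction over the frame gives both claims. □

Let $v|_A$ be the vector $v$ with all coordinates outside $A$ set to zero. A set $A$ of activities *splits* a space $W$ if $v|_A\in W$ for all $v\in W$. Splitting sets are closed under complement and intersection. Thus the minimal non-empty ones partition the alphabet; we call them the *components* of $W$. If $W$ is a direct sum of spaces over disjoint alphabets, each with one component, then these alphabets are the components of $W$.

**Lemma 5.** *Let $M\in C$ have parts $P_1,\dots,P_k$.*

*(a) If $M$ is conjunctive, then the components of $D(M)$ are the sets $\Sigma(P_i)$, and $V(M)$ has one component.*

*(b) If $M$ is disjunctive, then the components of $V(M)$ are the sets $\Sigma(P_i)$, and $D(M)$ has one component.*

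*Proof.* We use induction on the number of activities. Both spaces of a leaf have one component.

(a) Each part is a leaf or disjunctive, so each $D(P_i)$ has one component. Lemma 4(a) gives the first claim.

Now let $A$ split $V(M)$, and let $v\in D(P_i)$. Then $v|_A$ lies in $V(M)$ and vanishes on all other parts. As $k\ge2$, Lemma 4(a) gives $v|_A\in V(P_i)\cap\ker f_i=D(P_i)$. So $A\cap\Sigma(P_i)$ splits $D(P_i)$ for every $i$, and $A$ is a union of alphabets of parts. Suppose that $A$ contains $\Sigma(P_i)$ and avoids $\Sigma(P_j)$. For any trace $t$ of $M$, the vector $\chi(t)|_A$ then has $f_i$-value 1 and $f_j$-value 0. This contradicts Lemma 4(a).

(b) Each part is a leaf or conjunctive, so each $V(P_i)$ has one component. Lemma 4(b) gives the first claim.

Now let $A$ split $D(M)$, and let $v\in V(P_i)$. Choose $j\ne i$ and $u\in V(P_j)$ with $f_M(v+u)=0$. By (2), $v+u\in D(M)$. Hence $(v+u)|_A\in V(M)$, and $v|_A\in V(P_i)$ by Lemma 4(b). So $A$ is again a union of alphabets of parts. Suppose that $A$ contains $\Sigma(P_i)$ and avoids $\Sigma(P_j)$, and take traces $t_i,t_j$ of these parts. The vector $\varepsilon_i\chi(t_i)-\varepsilon_j\chi(t_j)$ lies in $D(M)$, but its restriction to $A$ has $f_M$-value 1. This contradicts (2). □

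## 5 Algorithm

The algorithm reads the alphabets of the parts from $D(L)$ or $V(L)$, reconstructs the frame, and recurses on the sublogs. We first describe its subroutines, and then give the algorithm and an example.

### 5.1 Computing Components and Frames

**Components.** Compute a basis of $W$ in reduced row echelon form, and join two activities if some basis vector is non-zero on both. The connected components of this graph are the components of $W$. Indeed, each of them splits $W$. Conversely, let $A$ split $W$ and let $v$ be a basis vector. One of $v|_A$ and $v-v|_A$ is zero at every pivot. As it lies in $W$, it is the zero vector. So no edge leaves $A$.

**Conjunctive frames.** The procedure ORDER takes a set of letters with an order $\prec$.

- If there is one letter, return it.
- If the graph of comparable pairs is disconnected, apply ORDER to its connected components and combine the results with $\wedge$.
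- Otherwise, apply ORDER to the connected components of the graph of incomparable pairs. Combine the results with $\to$, in the order given by $\prec$.

**Disjunctive frames.** The procedure WALK takes a graph $H$ and a set $S$ of vertices. We write $H[K]$ for the subgraph induced by $K$.

- If there is one vertex, return it.
- If $H$ is disconnected, combine the trees WALK$(H[K],S\cap K)$ with $\times$, where $K$ ranges over the connected components.
- Otherwise, let $K_1,\dots,K_r$ be those connected components of $H-S$ in which every vertex of $S$ has a neighbour. Let $S_j$ be the set of vertices of $K_j$ with a neighbour in $S$, and let $K_0$ contain all vertices outside $K_1,\dots,K_r$. Return the loop with body WALK$(H[K_0],S)$ and redo children WALK$(H[K_j],S_j)$ for $1\le j\le r$.

### 5.2 The Algorithm: Inductive Miner - span (IMsp)

```
function IMsp(L)
    if Σ(L) = {a} then return a
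    if D(L) has at least two components then
        Σ1, …, Σk ← components of D(L)
        Li ← projections of the traces on Σi, for each i
        i ≺ j iff in every trace all events of Σi precede all events of Σj
        F ← ORDER({1, …, k}, ≺)
    else
        Σ1, …, Σk ← components of V(L)
        Li ← runs of the traces over Σi, for each i
        S ← all i such that some trace begins or ends in Σi
        H ← graph joining i and j if runs over Σi and Σj are adjacent somewhere
        F ← WALK(H, S)
    return F with each letter i replaced by IMsp(Li)
```

On an arbitrary log, a call may meet an empty trace, or a step may fail to produce a proper decomposition. The call then returns the flower model $\circlearrowleft(\tau,a_1,\dots,a_m)$ over its alphabet. The proofs below show that this does not happen on span-complete logs.

Each call divides its alphabet, so there are fewer than $2n$ calls. No sublog has more events than $L$. A call needs only Gaussian elimination and connectivity computations. Hence IMsp runs in time polynomial in the size of $L$.

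*Example 6.* The running example of [1] is the tree $M_E={\to}(\times(\wedge(a,b),c),\times(\circlearrowleft({\to}(d,e),f),g))$ with the log

$$L_E=[\langle c,d,e,f,d,e,f,d,e\rangle,\ \langle b,a,d,e\rangle,\ \langle a,b,d,e,f,d,e\rangle,\ \langle c,g\rangle].$$

Writing vectors as formal sums, $D(L_E)$ has the basis $c-a-b$, $d+e+f$, $g-d-e$. Its components are $\{a,b,c\}$ and $\{d,e,f,g\}$, and ORDER puts them in sequence. For the second sublog, $D$ has one component and $V$ has the components $\{d,e\},\{f\},\{g\}$. Here $S=\{1,3\}$ and the only edge is $\{1,2\}$, so WALK returns $\times(\circlearrowleft(1,2),3)$. Continuing in this way yields $M_E$.

## 6 Rediscoverability

In this section, we define span-completeness and prove that it suffices for IMsp. Next, we bound the size of complete logs and combine the new notion with directly-follows completeness. Last, we turn to IMin.

### 6.1 Span-Completeness

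**Definition 7 (Span-completeness).** *A non-empty log $L$ of $M\in C$ is* span-complete *for $M$ if the following hold.*

- **(S1)** *$V(L)=V(M)$.*
- **(S2)** *For each conjunctive block $B$ and each ordered pair $(P,P')$ of concurrent parts of $B$, some trace of $L_B$ has an event of $P$ before an event of $P'$.*
- **(S3)** *For each disjunctive block $B$, with graph $H$ and start set $S$, every letter of $S$ begins or ends the outline of some trace of $L_B$. Moreover, every edge of $H$ is traversed, in either direction, by some such outline.*

This notion is monotone. Condition (S2) does not ask for adjacent events, and sequences impose no condition beyond (S1).

For example, view the traces of ${\to}(\times(a_1,\dots,a_m),\times(b_1,\dots,b_m))$ as the edges of a complete bipartite graph. Directly-follows completeness needs all $m^2$ edges, whereas any spanning tree is span-complete. The log $L_E$ is span-complete for $M_E$ as well, although it lacks $a\mapsto g$ and $b\mapsto g$.

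### 6.2 Formal Rediscoverability

**Theorem 8.** *Let $M\in C$ and let $L$ be span-complete for $M$. Then IMsp$(L)$ equals $M$, up to the order of the children of $\times$ and $\wedge$ and the order of redo children. In particular, $\mathcal L(\mathrm{IMsp}(L))=\mathcal L(M)$.*

The proof has two steps. IMsp finds the parts and the frame (Lemma 9), and the sublogs are again span-complete (Lemma 10).

**Lemma 9.** *Let $L$ be span-complete for a tree $M\in C$ that is not a leaf. Then IMsp$(L)$ computes the alphabets of the parts of $M$, their sublogs, and the frame of $M$, up to the reorderings in Theorem 8.*

*Proof.* By (S1) and (2), we have $\Sigma(L)=\Sigma(M)$, $V(L)=V(M)$ and $D(L)=D(M)$. By Lemma 5, IMsp takes the first branch exactly if $M$ is conjunctive, and the sets $\Sigma_i$ are the alphabets of the parts. Hence the sublogs are those of Section 4.1. For the frame, we distinguish two cases.

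– *Case $M$ conjunctive.* Every trace contains events of every part. If $i\prec j$ in the frame, IMsp therefore finds $i\prec j$ and does not find $j\prec i$. For concurrent parts it finds neither, by (S2). So it computes the order of the frame.

Consider a node of the frame. By the normal form, the children of a $\wedge$-node are letters or $\to$-nodes. Each of them has a connected comparability graph, and letters of different children are incomparable. Likewise, each child of a $\to$-node has a connected incomparability graph, and letters of different children are comparable. Thus ORDER finds the operator and the children at every node.

– *Case $M$ disjunctive.* All outlines are walks in $H$ from $S$ to $S$. By (S3), IMsp therefore computes the true $H$ and $S$. We show by induction over the frame that WALK recovers it.

In any disjunctive frame, each letter is connected to the start set. By (1), the graph of a loop is therefore connected. The children of a $\times$-node are letters or loops, so they are the connected components of its graph.

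Now consider a loop $\circlearrowleft(B,R_1,\dots,R_r)$, for which $S=Start(B)$. Each $R_j$ is a letter or a loop, so it is connected. By (1), the edges leaving $R_j$ are exactly all pairs between $Start(R_j)$ and $S$. Hence WALK selects $R_j$ as a redo child, with the correct start set.

Any other connected component of $H-S$ lies in $B$. If $B$ is a letter, there is none. Otherwise $B$ is a $\times$-node, and the component lies within one child of $B$. The start letters of another child have no neighbour in it, so WALK leaves it in the body. □

**Lemma 10.** *If $L$ is span-complete for $M\in C$, then each sublog $L_i$ is span-complete for the part $P_i$.*

*Proof.* Conditions (S2) and (S3) for $P_i$ are among those for $M$. For (S1), let $A=\Sigma(P_i)$. For each $t\in L$, the vector $\chi(t)|_A$ is a sum of Parikh vectors of traces of $L_i$. By Lemma 4, restriction to $A$ maps $V(M)$ onto $V(P_i)$. Hence

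$$V(P_i)=V(M)|_A=V(L)|_A\subseteq V(L_i).$$

The reverse inclusion holds because $L_i$ is a log of $P_i$. □

*Proof (of Theorem 8).* We use induction on $|\Sigma(M)|$.

– *Base case:* $M=a$. Then $\Sigma(L)=\{a\}$ and IMsp returns $a$.

– *Induction step.* By Lemma 9, IMsp finds the frame of $M$ and the sublogs $L_i$. By Lemma 10 and the induction hypothesis, it returns $P_i$ on $L_i$. Substituting the parts into the frame gives $M$. □

### 6.3 Size of Complete Logs

**Theorem 11.** *Every $M\in C$ with $n$ activities has a span-complete log with at most $n$ traces and at most $3n^2$ events.*

*Proof.* By induction, we construct such a log containing a *default trace* of length at most $n$. For a leaf $a$, take $[\langle a\rangle]$.

Otherwise, let part $P_i$ have $n_i$ activities, log $K_i$ and default trace $d_i$. Put

$$q=\sum_i n_i(n-n_i)=n^2-\sum_i n_i^2.$$

We build a log of $M$ whose $i$-th sublog contains every trace of $K_i$. By monotonicity, (S2) and (S3) then hold for all blocks other than $M$. For the bound on events, it suffices to use at most $3q$ more events than $K_1,\dots,K_k$ together.

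– *Case $M$ conjunctive.* Number the parts from left to right. The log consists of:

- the default trace $d=d_1\cdots d_k$;
- for each $i$ and each non-default $t\in K_i$, the trace $d$ with $d_i$ replaced by $t$;
- the trace $d'$ that lists the $d_i$ in the left-to-right order obtained after reversing the children of every $\wedge$-node of the frame.

These are traces of $M$, and there are at most $2+\sum_i(n_i-1)\le n$ of them. The differences of their Parikh vectors with $\chi(d)$ span every $D(K_i)=D(P_i)$. So Lemma 4(a) gives (S1). Concurrent parts occur in opposite orders in $d$ and $d'$, which gives (S2). The number of additional events is at most

$$n+\sum_i(n_i-1)(n-n_i)=q-(k-2)n\le q.$$

– *Case $M$ disjunctive.* Number the letters by non-decreasing distance from $S$ in $H$. Let $\pi_i$ be a shortest path from $S$ to $i$ with its last vertex removed, and let $\bar\pi_i$ be its reversal. The letters of $\pi_i$ are distinct and smaller than $i$. If $j_1,\dots,j_r$ are the neighbours of $i$ that are smaller than $i$, put

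$$w_i=\pi_i\;i\;(j_1\,i)\cdots(j_r\,i)\;\bar\pi_i.$$

This is a walk from $S$ to $S$. For each $i$, the log contains:

- the trace $t_i$ obtained from $w_i$ by replacing every letter $j$ by $d_j$;
- for each non-default $t\in K_i$, the trace obtained from $\pi_i\,i\,\bar\pi_i$ by replacing $i$ by $t$ and every other letter $j$ by $d_j$.

There are at most $\sum_i n_i=n$ traces, and we take $t_1=d_1$ as the default. Each $i\in S$ begins $w_i$, and each edge occurs in the walk of its larger endpoint. This gives (S3).

The vector $\chi(t_i)$ is a positive multiple of $\chi(d_i)$ plus a combination of the $\chi(d_j)$ with $j<i$. Hence the span of the log contains all $\chi(d_i)$, and then all $\chi(t)$ with $t\in K_i$. Lemma 4(b) gives (S1).

The paths $\pi_i$ and $\bar\pi_i$ add at most $\sum_i 2n_i(n-n_i)=2q$ events. The detour along an edge $\{i,j\}$ adds at most $n_i+n_j\le2n_in_j$ events, so all detours add at most $q$. □

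These bounds cannot be improved by another algorithm or another monotone notion, except for the constant in the number of events.

**Theorem 12.** *Consider a monotone completeness notion under which every tree of $C_R$ has a complete log. Suppose that some algorithm rediscovers every tree of $C_R$ from each of its complete logs.*

*(a) For every $n\ge2$, some tree of $C_R$ with $n$ activities has no complete log with fewer than $n$ traces.*

*(b) For every $n=3m$ with $m\ge2$, some tree of $C_R$ with $n$ activities has no complete log with fewer than $n^2/9$ events.*

*Proof.* Let $L$ be complete for $M\in C_R$. Then $L$ is not a log of any $M'\in C_R$ with $\mathcal L(M')\subsetneq\mathcal L(M)$. Otherwise, adding a complete log of $M'$ to $L$ would give a log that is complete for both trees, and the algorithm would fail on one of them.

For (a), take $M=\times(a_1,\dots,a_n)$. A log with fewer than $n$ traces misses some $a_i$, and removing that leaf gives such an $M'$.

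For (b), let $A_i={\to}(a_i,a_i')$ and $M={\circlearrowleft}(\times(A_1,\dots,A_m),b_1,\dots,b_m)$. The graph of its frame joins every $A_i$ to every $b_j$. Suppose that, for some $i$ and $j$, neither $\langle a_i',b_j\rangle$ nor $\langle b_j,a_i\rangle$ is a factor in $L$. Let

$$M'={\circlearrowleft}\Big(\times\big(A_i,\ {\circlearrowleft}(\times(A_l: l\ne i),\,b_j)\big),\ (b_l: l\ne j)\Big),$$

where a choice with one child stands for that child. Then $M'\in C_R$. Its frame has the same start set as that of $M$, and the same graph without the edge between $A_i$ and $b_j$. So $L$ is a log of $M'$ and $\mathcal L(M')\subsetneq\mathcal L(M)$, a contradiction. Hence $L$ has at least $m^2$ different factors of length two, and thus at least $m^2$ events. □

### 6.4 A Notion Weaker than Directly-Follows Completeness

No algorithm can succeed on all span-complete logs and also on all directly-follows complete logs. The log $[\langle a,e,c\rangle,\langle b,e,d\rangle]$ is directly-follows complete for ${\to}(\times(a,b),e,\times(c,d))$, and span-complete for $\wedge(e,\times({\to}(a,c),{\to}(b,d)))$. On $C_R$, one more condition on concurrency removes every such conflict.

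Write $a\parallel_M b$ if the activities $a$ and $b$ are concurrent in $M$. For a log $L$, write $a\parallel_L b$ if $a\ne b$ and both occur in a sequence $x$ such that $x$ and its reversal are factors of traces of $L$.

**Definition 13 (Strong span-completeness).** *A span-complete log $L$ of $M$ is* strongly span-complete *if the following holds as well.*

- **(S4)** *For any two children $X,X'$ of a $\wedge$-node of $M$, the graph of $\parallel_L$ on $\Sigma(X)\cup\Sigma(X')$ is connected.*

We use the rediscoverability result of [2] in the following form: IM runs in polynomial time, and on a directly-follows complete log of $M\in C_R$ it returns the normal form of $M$, up to the reorderings in Theorem 8.

The algorithm IMsp⁺ first computes $N=\mathrm{IM}(L)$. If $N\in C_R$ and $L$ is a directly-follows complete log of $N$, it returns $N$. Otherwise, it returns IMsp$(L)$. The test takes polynomial time: $\mapsto_N$, $Start(N)$ and $End(N)$ are computed bottom-up, and a trace is checked against $N$ by splitting it recursively as in Section 4.1.

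**Theorem 14.** *Let $M\in C_R$ have $n$ activities. If a log $L$ of $M$ is directly-follows complete or strongly span-complete, then $\mathcal L(\mathrm{IMsp}^+(L))=\mathcal L(M)$. Moreover, $M$ has a strongly span-complete log with at most $3n$ traces.*

The hypothesis is monotone. It is strictly weaker than directly-follows completeness, as $L_E$ shows, and it can be met with $3n$ traces even where directly-follows completeness needs $n^2/2$.

For the proof, we show that reversed factors certify concurrency (Lemma 15). We then show that trees with the same concurrency relation can be compared through $\mapsto$ (Lemma 16).

**Lemma 15.** *Let $M\in C$ and let $x$ be a sequence of its activities.*

*(a) If the entries of $x$ are distinct and pairwise concurrent, then $x$ is a factor of a trace of $M$.*

*(b) If $M\in C_R$, and both $x$ and its reversal are factors of traces of $M$, then any two distinct activities of $x$ are concurrent.*

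*Proof.* We use induction on $|\Sigma(M)|$. By Lemma 2(a), both claims hold if $x$ has fewer than two distinct activities. Otherwise, let $X$ be the lowest common ancestor of the activities of $x$, and let $x_i$ be the projection of $x$ on the $i$-th child of $X$.

(a) Here $X$ is a $\wedge$-node. By induction, its $i$-th child has a trace $u_ix_iw_i$. Then $u_1\cdots u_k\,x\,w_1\cdots w_k$ is a trace of $X$, and Lemma 2(a) applies.

(b) By Lemma 2(b), $x$ and its reversal are factors of traces of $X$. Some consecutive entries $a,b$ of $x$ lie in different children, and they satisfy $a\mapsto_X b$ and $b\mapsto_X a$. By (1), this excludes $\times$ and $\to$. It also excludes $\circlearrowleft$, since $a$ or $b$ would both start and end the body. So $X$ is a $\wedge$-node, and activities of different children are concurrent. For activities of the same child, apply the induction hypothesis to $x_i$, which occurs with its reversal in traces of that child. □

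**Lemma 16.** *Let $N,M\in C$ have the same alphabet and the same concurrency relation. If ${\mapsto_N}\subseteq{\mapsto_M}$, $Start(N)\subseteq Start(M)$ and $End(N)\subseteq End(M)$, then $\mathcal L(N)\subseteq\mathcal L(M)$.*

*Proof.* We use induction on the number of activities. The claim is trivial for one activity.

– *Case: the concurrency graph is connected.* Both roots are $\wedge$-nodes. By the normal form, the alphabets of their children are the connected components of the complement graph, so they agree. The start activities, end activities and $\mapsto$-pairs of a child are the restrictions of those of the tree. The induction hypothesis thus applies to corresponding children, and the claim follows.

– *Case: the concurrency graph is disconnected.* Call a maximal subtree that is a leaf or has root $\wedge$ a *unit*. In both trees, the alphabets of the units are the connected components of the concurrency graph.

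No $\wedge$-node lies above a unit $U$, so its executions are contiguous. Together with Lemma 2(a), this shows that an activity of $U$ belongs to $Start(U)$ exactly if it starts the tree or directly follows an activity outside $U$. The symmetric statement holds for $End(U)$. By this and Lemma 2(b), corresponding units satisfy the hypotheses. By induction, the language of each unit of $N$ is contained in that of the corresponding unit of $M$.

Replace the units by letters, giving trees $N^\circ$ and $M^\circ$ without $\wedge$. Their start letters, end letters and $\mapsto$-pairs are the images of those of $N$ and $M$, omitting pairs within a unit. So the three inclusions carry over, and Lemma 2(c) gives $\mathcal L(N^\circ)\subseteq\mathcal L(M^\circ)$. Substituting the languages of the units finishes the proof. □

*Proof (of Theorem 14).* If $L$ is directly-follows complete, IM returns $M$ and the test succeeds. So let $L$ be strongly span-complete. If the test fails, Theorem 8 applies. It remains to treat the case that $L$ is a directly-follows complete log of some $N\in C_R$. Then $\Sigma(N)=\Sigma(L)=\Sigma(M)$, and the three inclusions of Lemma 16 hold.

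We show that $N$ and $M$ have the same concurrency relation. If $a\parallel_N b$, then Lemma 15(a) gives $a\mapsto_N b$ and $b\mapsto_N a$. Both pairs then hold in $M$, so $a\parallel_M b$ by Lemma 15(b). Applying Lemma 15(b) to $N$ as well, we obtain

$${\parallel_L}\subseteq{\parallel_N}\subseteq{\parallel_M}.$$

Let $X,X'$ be two children of a $\wedge$-node of $M$, and put $A=\Sigma(X)\cup\Sigma(X')$. By (S4), $\parallel_N$ is connected on $A$. So the lowest common ancestor of $A$ in $N$ is a $\wedge$-node. It divides $A$ into non-empty sets $A_1,A_2$ such that all pairs between them are concurrent in $N$, and hence in $M$.

By the normal form, the complement of $\parallel_M$ is connected on $\Sigma(X)$ and on $\Sigma(X')$. Each of these two sets therefore lies within $A_1$ or within $A_2$, so $\{A_1,A_2\}=\{\Sigma(X),\Sigma(X')\}$. Thus all pairs between $X$ and $X'$ are concurrent in $N$. This proves ${\parallel_N}={\parallel_M}$.

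Lemma 16 now gives $\mathcal L(N)\subseteq\mathcal L(M)$. Add to $L$ a span-complete log of $N$, which exists by Theorem 11. The result is a log of both trees, and is span-complete for both. By Theorem 8, $\mathcal L(N)=\mathcal L(M)$.

For the size bound, fix an activity $h(X)$ in every child $X$ of every $\wedge$-node of $M$. For an activity $y$, let $x_y$ list $y$ and all $h(X')$ such that $X'$ is a child of a $\wedge$-ancestor of $y$ and does not contain $y$. These activities are pairwise concurrent. By Lemma 15(a), one trace of $M$ contains $x_y$ as a factor and one contains its reversal.

Add these at most $2n$ traces to the log of Theorem 11. For two children $X,X'$ of a $\wedge$-node, every activity of $X$ is now $\parallel_L$-related to $h(X')$, and every activity of $X'$ to $h(X)$. This gives (S4). □

### 6.5 The Frequency Condition of IMin

Conjecture 13 of [1] states that IMin rediscovers a model from every directly-follows complete log of it. We show that this fails within $C_R$, and that the quadratic threshold of [1, Corollary 12] has the right order of growth.

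IMin scores all cuts $(\oplus,\Sigma_1,\Sigma_2)$, where $\Sigma_1,\Sigma_2$ partition the alphabet, and selects one with the highest score. It returns either a flower model or a tree $\oplus(N_1,N_2)$ in which $N_i$ uses only activities of $\Sigma_i$. A flower model accepts the empty trace, so it is never equivalent to a tree of $C$.

The score of a cut is the average of an estimate over the pairs between $\Sigma_1$ and $\Sigma_2$. A loop cut also chooses sets $S_2,E_2\subseteq\Sigma_2$. It uses the *single* estimate for pairs in $End(L)\times S_2$ and $E_2\times Start(L)$, and the *indirect* estimate for the other pairs.

Let $|a|$ be the number of occurrences of $a$ in $L$, let $e=2/(|a|+|b|+2)$, and let $\mapsto^+$ be the transitive closure of $\mapsto_L$. We need the following entries of [1, Table 1].

| Observation in $L$ | Estimates for $(a,b)$ |
|---|---|
| neither $a\mapsto^+b$ nor $b\mapsto^+a$ | $\times$: $1-e$; $\wedge$: $e/6$ |
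| $a\mapsto b$ and $b\mapsto a$ | $\times$: $0$; $\wedge$: $1$ |
| $a\mapsto^+b$ and $b\mapsto^+a$, neither directly | indirect: $1-e$ |
| $a\mapsto b$ and $b\mapsto^+a$, but not $b\mapsto a$ | single: $1-e$; indirect, in either order: $0$ |

**Theorem 17.** *(a) There is a tree of $C_R$ with five activities and a directly-follows complete log with five traces from which IMin does not rediscover it.*

*(b) Let $h,k$ be positive integers with $12k+18<h^2-h$. There is a tree of $C_R$ with $n=2h$ activities, depending only on $h$, that IMin does not rediscover from some directly-follows complete log in which every activity occurs at least $k$ times. Hence, for these trees, the threshold in [1, Theorem 7] must be at least $(1-o(1))\,n^2/48$.*

*Proof.* (a) Take $M=\times(b,\wedge(a_1,a_2,a_3,a_4))$ and

$$L=[\langle b\rangle,\ \langle a_1,a_2,a_3,a_4\rangle,\ \langle a_2,a_4,a_1,a_3\rangle,\ \langle a_3,a_1,a_4,a_2\rangle,\ \langle a_4,a_3,a_2,a_1\rangle].$$

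All twelve pairs $a_i\mapsto a_j$ occur, and every activity starts and ends a trace. So $L$ is directly-follows complete.

For the pairs $(a_i,b)$ we have $e=2/7$, so every $\times$-cut scores at most $5/7$. The cut $(\wedge,\{a_1\},\{a_2,a_3,a_4,b\})$ scores $(3+1/21)/4=16/21>5/7$. Hence IMin does not select $\times$.

Suppose that its result $\oplus(N_1,N_2)$ had the language of $M$. Then one of $N_1,N_2$ has a trace containing $b$, and the other has a trace containing some $a_i$. Each of $\to$, $\wedge$ and $\circlearrowleft$ combines these into a trace containing both activities, but $M$ has no such trace.

(b) Let $m=2h-1$ and $M={\circlearrowleft}({\to}(a_1,\dots,a_m),r)$. Let $L$ consist of $k$ copies of $\langle a_1,\dots,a_m,r,a_1,\dots,a_m\rangle$. This log is directly-follows complete, and its $\mapsto$-graph is one directed cycle. We have $|r|=k$ and $|a_i|=2k$.

First, only one cut can lead to $\mathcal L(M)$. Suppose that $\mathcal L(\oplus(N_1,N_2))=\mathcal L(M)$. The operator is neither $\times$ nor $\to$, because the $\mapsto$-graph is strongly connected. It is not $\wedge$, because $M$ has only one start activity. So it is $\circlearrowleft$, and $\mathcal L(N_1)\subseteq\mathcal L(M)$. Every trace of $M$ contains all $a_i$, which forces $\Sigma_2=\{r\}$.

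Put $\alpha=2/(3k+2)$ and $\beta=1/(2k+1)$. These are the values of $e$ for pairs with and without $r$, respectively. For any choice of $S_2$ and $E_2$, the loop cut with $\Sigma_2=\{r\}$ scores at most $1-\alpha$. Compare it with the loop cut

$$\Sigma_1=\{a_1,\dots,a_{h-1},a_m\},\qquad\Sigma_2=\{a_h,\dots,a_{m-1},r\},\qquad S_2=E_2=\{r\}.$$

Both sides have $h$ activities. The $h$ pairs containing $r$ contribute $1-\alpha$ each. The other $h^2-h$ pairs contribute $1-\beta$ each, except that $\{a_{h-1},a_h\}$ and $\{a_{m-1},a_m\}$ contribute 0. The score is therefore at least

$$1-\alpha+\frac{(h^2-h)(\alpha-\beta)-2}{h^2}.$$

Since $\alpha-\beta=k/(6k^2+7k+2)\ge1/(6k+9)$ and $h^2-h>12k+18$, this exceeds $1-\alpha$. So IMin does not select the only cut that can lead to $\mathcal L(M)$. □

## 7 Conclusion

We showed that linear relations between activity counts reveal the blocks of any process tree without silent or duplicate activities. This gives a polynomial-time algorithm that rediscovers all such trees from noise-free span-complete logs. A suitable log needs at most $n$ traces, which is optimal in the worst case for monotone notions.

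On $C_R$, a variant succeeds under a notion strictly weaker than directly-follows completeness. This confirms the suggestion in [1] that directly-follows completeness is not a tight requirement for rediscovery. For IMin itself, in contrast, it is not sufficient.

Our size bounds concern suitably chosen traces. How many randomly drawn traces are needed depends on their distribution, and we have not bounded this number. Noise and silent activities also remain open. A single deviating trace can enlarge $V(L)$, and the form $f_M$ does not exist if $M$ accepts the empty trace.

## References

1. Leemans, S.J.J., Fahland, D., van der Aalst, W.M.P.: Discovering block-structured process models from incomplete event logs. In: Petri Nets 2014. LNCS, vol. 8489, pp. 91–110. Springer (2014)
2. Leemans, S.J.J., Fahland, D., van der Aalst, W.M.P.: Discovering block-structured process models from event logs - a constructive approach. In: Petri Nets 2013. LNCS, vol. 7927, pp. 311–329. Springer (2013)
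3. Leemans, S.J.J., Fahland, D.: Information-preserving abstractions of event data in process mining. Knowl. Inf. Syst. 62, 1143–1197 (2020)
4. Lekić, J., Milićev, D.: Discovering block-structured parallel process models from causally complete event logs. J. Electr. Eng. 67(2) (2016)
5. Carmona, J., Cortadella, J.: Process discovery algorithms using numerical abstract domains. IEEE Trans. Knowl. Data Eng. 26(12), 3064–3076 (2014)
6. Verbeek, H.M.W., Medeiros de Carvalho, R.: Log skeletons: a classification approach to process discovery. arXiv:1806.08247 (2018)
7. McCabe, T.J.: A complexity measure. IEEE Trans. Softw. Eng. SE-2(4), 308–320 (1976)
8. Brylawski, T.H.: A combinatorial model for series-parallel networks. Trans. Amer. Math. Soc. 154, 1–22 (1971)
9. Valdes, J., Tarjan, R.E., Lawler, E.L.: The recognition of series parallel digraphs. SIAM J. Comput. 11(2), 298–313 (1982)
10. de la Higuera, C.: Characteristic sets for polynomial grammatical inference. Mach. Learn. 27, 125–138 (1997)
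11. Angluin, D.: Inductive inference of formal languages from positive data. Inf. Control 45(2), 117–135 (1980)
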